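# Multi-trait fine mapping under pairwise linkage disequilibrium: how many heterogeneous traits identify a well-conditioned causal set

Claude

*Autonomous unpublished manuscript*

*Abstract:* Fine mapping is difficult because variants are in linkage disequilibrium (LD), and selection theory usually assumes that no small set of variants is nearly linearly dependent. We show that when each causal variant affects a random subset of the traits, the non-causal variants need only satisfy a condition on pairs. We use the trait-specific spike-and-slab model of Canida et al. (2022), with $n$ individuals and Gaussian slab variance $\psi^2\ge 1/n$. The $s$ causal variants are well conditioned among themselves, and their inclusion probabilities are bounded away from 0 and 1. Each has $r^2\le1-\delta$ with every other variant, and LD is otherwise arbitrary. Up to logarithmic factors, the worst-case number of independent traits needed to identify the causal set is
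$$\min(s,1/\delta)+1/(n\psi^2\delta).$$
This number is attained by the posterior, with known hyperparameters and a prior restricted to well-conditioned sets. It is also attained by a polynomial-time algorithm. If instead every causal variant affects every trait, no number of traits or individuals suffices in the worst case.

## 1. Introduction

Variable selection with correlated predictors is a central problem in statistics, and genetic fine mapping is one of its hardest cases. LD obstructs it in two ways. A non-causal variant may closely resemble one causal variant, which is visible in their squared correlation $r^2$. A group of variants may also jointly imitate another group although no pair is strongly correlated. Such joint tagging is known to mislead fine mapping (Asimit et al., 2019). Theory for regularized and Bayesian selection excludes it by irrepresentability, compatibility or sparse eigenvalue conditions (Obozinski et al., 2011; Castillo et al., 2015; Ning et al., 2020). These are hard to defend in a region where many variants are carried on few haplotypes.

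Our question comes from Canida et al. (2022). They observed that a variant is often causal for only some of the traits under study, and added a trait-specific indicator to the multivariate spike-and-slab model. Their consistency theorem assumes an orthogonal design, so it does not say what this heterogeneity does under LD.

A small example suggests that it does a great deal. Take eight variants that form two orthogonal bases of one four-dimensional space, with $r^2=1/4$ between the bases. Suppose one basis is causal, with independent Gaussian effects of equal variance on every trait. Then the two bases give identical data distributions. If each effect is instead absent from some traits, the genetic components of the traits fall in coordinate subspaces of the causal basis, and these reveal it.

In this paper we determine how many traits this mechanism needs when the causal variants are well conditioned among themselves.

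1. For every design, we bound the resolution of a posterior with known hyperparameters and a restricted prior. The traits may be correlated.
2. For independent traits, we prove lower bounds that match up to logarithmic factors. The best resolution in $1-r^2$ drops from about $1/q$ to about $1/(nq\psi^2)$ as the number of traits $q$ passes $s$.
3. For independent traits, we match the lower bounds up to logarithmic factors in polynomial time. For a fixed LD gap, order $\log p$ traits suffice among $p$ variants, however many are causal.

Section 2 reviews existing conditions, and Section 3 gives the model and results. Section 4 compares related methods, and Section 5 discusses limitations. All proofs are in the Supplement.

## 2. Review of identifiability conditions

Consider the multivariate regression
$$\mathbf Y=\mathbf X\mathbf B+\mathbf E,\tag{2.1}$$
where $\mathbf Y$ is $n\times q$ and $\mathbf X$ is a fixed $n\times p$ matrix, $p\ge2$. The columns of $\mathbf X$ are $\sqrt n\,u_1,\dots,\sqrt n\,u_p$, with $u_i$ unit vectors. Write $r_{ij}=u_i^Tu_j$, and let $U_T$ have columns $u_i$, $i\in T$.

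For one trait, all $s$-sparse coefficient vectors are identifiable exactly when every $2s$ columns are linearly independent. Several traits with a common support relax this. At best, when $\mathbf B$ has rank $s$, the requirement is that every $s+1$ columns are independent (Davies and Eldar, 2012).

With random effects that are uncorrelated across variants, the covariance of a trait is linear in the matrices $u_iu_i^T$. It is then enough to assume sparse linear independence of these matrices (Pal and Vaidyanathan, 2015). When the effects are Gaussian and common to all traits, as in Liquet et al. (2017), the data contain nothing beyond their covariance.

Each of these conditions restricts the joint behavior of many non-causal variants.

## 3. Fine mapping with heterogeneous traits

### 3.1 The model

Let $S$ be the causal set, with $|S|=s\ge1$. The entries of $\mathbf B$ are
$$\beta_{jk}=1\{j\in S\}\,\omega_{jk}b_{jk},\qquad \omega_{jk}\sim\mathrm{Bern}(\pi_j),\qquad (b_{j1},\dots,b_{jq})\sim N_q(0,\psi^2\Sigma).\tag{3.1}$$
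The rows of $\mathbf E$ are $N_q(0,\Sigma)$. The indicators, the effect vectors and the rows of $\mathbf E$ are mutually independent. Traits are scaled so that $\Sigma$ is a positive definite correlation matrix. This is the model of Canida et al. (2022), conditional on its hyperparameters and its group and variant indicators.

Put
$$A=\psi\sqrt n,\qquad q_e=q/\lambda_{\max}(\Sigma).$$
Thus $A$ is the typical z-score of a nonzero effect, and $q_e$ is an effective number of traits. We assume $A\ge1$ throughout.

Let $\mathcal S_\kappa$ be the family of sets $T$ for which all eigenvalues of $U_T^TU_T$ lie in $[1/\kappa,\kappa]$. We use two conditions.

**(C1)** $S\in\mathcal S_\kappa$.

**(C2)** $r_{ij}^2\le1-\delta$ for all $j\in S$ and $i\ne j$, where $0<\delta\le1$.

The quantity that governs recovery is
$$q^*=\min(s,1/\delta)+\frac1{A^2\delta}.\tag{3.2}$$

**REMARKS:**

1. Only (C2) involves non-causal variants. Any number of them may lie in the span of the causal variants, and three columns may be exactly dependent. We also allow $p>n$.
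2. Some gap is necessary for exact recovery, since a causal variant cannot be distinguished from a duplicate. The first conclusion of Theorem 3.1 does not need one.

### 3.2 Resolution of the posterior

In this subsection $\pi_j=\pi\in(0,1)$ for all $j$, and $(\pi,\psi,\Sigma)$ are known. We put a prior $\Pi$ on $\mathcal S_\kappa$ satisfying
$$\Pi(T)\le p^{5|T\triangle T'|}\,\Pi(T')\qquad(T,T'\in\mathcal S_\kappa).\tag{3.3}$$
The uniform prior qualifies. So does the group and variant hierarchy of Canida et al. with Beta(1,1) hyperpriors, restricted to $\mathcal S_\kappa$ (Supplement, Section 3).

To measure the error of a set $T$, pad the smaller of $U_S$ and $U_T$ with zero columns and define
$$d(S,T)=\min_G\|U_TG-U_S\|_F,$$
where $G$ ranges over signed permutation matrices. Matching $i$ with $j$ contributes $2(1-|r_{ij}|)$ to $d^2$, which lies between $1-r_{ij}^2$ and $2(1-r_{ij}^2)$. An unmatched variant contributes 1.

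**Theorem 3.1 (Posterior resolution).** *There is a constant $C=C(\pi,\kappa)$ such that the following holds for every design and every $S$ satisfying (C1). Let*
$$\delta^*=\begin{cases}C\log p/(q_eA^2)&\text{if }q_e\ge Cs\log p,\\ C\log p/q_e&\text{otherwise.}\end{cases}$$
*Then*
$$E\,\Pi\big(T:\ d^2(S,T)>\delta^*|S\triangle T|\ \big|\ \mathbf Y\big)\le1/p.$$
*If also (C2) holds and $q_e\ge3Cq^*\log p$, then $E\,\Pi(T\ne S\mid\mathbf Y)\le1/p$.*

Under the second conclusion, every posterior inclusion probability, including the subset probabilities of Canida et al., is within $1/p$ in expectation of its value when $S$ is known.

The theorem rests on an inequality whose constant is free of $n$, $p$ and $s$. Let $P_T$ be the law of one trait when the causal set is $T$, and let $\rho(P,Q)=\int\sqrt{dP\,dQ}$.

**Proposition 3.2 (Separation).** *For $S,T\in\mathcal S_\kappa$ and $d=d(S,T)$,*
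$$-\log\rho(P_S,P_T)\ge c(\pi,\kappa)\,\{d^2+\min(1,A^2d^2)\},\qquad c(\pi,\kappa)>0.$$

The first term comes from the non-Gaussian distribution of an effect across traits. The factor $A^2$ comes from its exact zeros. The proofs are in Sections 2 and 3 of the Supplement.

### 3.3 Lower bounds

**Theorem 3.3 (Necessary number of traits).**

*(a) Let all $\pi_j=1$ and let $n$ be a multiple of 8. There is a design of eight centered biallelic variants, with all pairwise $r^2\le1/4$, containing two disjoint sets in $\mathcal S_1$ of size four that give the same law of $\mathbf Y$ for every $q$, $\psi$ and $\Sigma$.*

*(b) Let $\Sigma=I$, $\pi_j=\pi\in(0,1)$, $\delta\le1/4$, $p\ge2s$ and $n\ge s+\lceil16\log p\rceil$. Suppose an estimator equals $S$ with probability at least $3/4$ whenever $|S|=s$, (C1) holds with $\kappa=2$, and (C2) holds. Then*
$$q\ge\frac1{12}\max\left\{\frac{\min(s,1/\delta)}{\log(1+A^2)},\ \frac{\log p}{A^2\delta}\right\}.$$

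In the setting of (b), Theorems 3.1 and 3.3 show that $q^*$ is the required number of traits up to logarithmic factors. When $sA^2\delta\le1$, or when $A$ is bounded, they match up to constants at $\log p/(A^2\delta)$.

The second lower bound holds even if all causal variants but one are known. So once $q$ exceeds a constant multiple of $s\log p$, fine mapping $s$ variants reaches the same worst-case resolution as fine mapping one. When $q$ is well below $s$, the first bound shows that more individuals improve the worst-case resolution at most logarithmically.

### 3.4 A polynomial-time method

The posterior is a sum over exponentially many sets. Algorithm 1 avoids this sum and does not need the inclusion probabilities. Each step uses new traits. The exact statistics and tolerances are in Section 5 of the Supplement.

> **Algorithm 1.** Fine mapping from heterogeneous traits
>
> *Input:* $\mathbf X,\mathbf Y,\psi,\kappa,\pi_0,\delta$.
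>
> 1. **Screening.** Fit nonnegative variant weights to the pairwise fourth cumulants of the marginal z-scores. Use the fit to find one proxy for each causal variant.
> 2. **Cubic refinement.** Repeatedly update each proxy using a cumulant along its approximate dual vector.
> 3. **Refinement from the zeros.** If more accuracy is needed, regress traits on the proxies. Update the proxies using sine transforms of the coefficients and residuals, at increasing frequencies.
>
> *Output:* the final proxies.

**Theorem 3.4 (Efficient recovery).** *Let $\Sigma=I$, and let $s$ and the $\pi_j\in[\pi_0,1-\pi_0]$ be unknown, where $\pi_0>0$. Assume (C1) and (C2). There is $C=C(\pi_0,\kappa)$ such that, if*
$$q\ge Cq^*\log(p/\delta)\log(2/\delta),$$
*then Algorithm 1 returns $S$ with probability at least $1-1/p$. Its running time, in real arithmetic, is polynomial in $n$, $p$ and $q$.*

## 4. Other related methods

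- **Selection and joint sparse recovery.** The results in Sections 1 and 2, and the average-case analysis of Eldar and Rauhut (2010), restrict how non-causal columns relate to sets of other columns. Theorem 3.3(a) shows that such restrictions cannot be dropped for homogeneous Gaussian effects. Chandrasekaran et al. (2025) allow arbitrary designs, but study prediction with a random support.

- **Independent component analysis and dictionary learning.** These are the closest results. That non-Gaussian independent sources identify their mixing directions is classical (Comon, 1994). Spielman et al. (2012) and Sun et al. (2017) recover an unknown basis from Bernoulli–Gaussian coefficients. Without a list of candidate directions, at least $s$ observations, here traits, are needed. Auddy and Yuan (2023) give low-degree evidence that efficient independent component analysis needs about $s^2$ in general. Our results use the list of genotyped variants to remove the dependence on $s$ when $\delta\ge1/s$. To our knowledge, the rate (3.2), Proposition 3.2 and the screening argument are new.

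- **Borrowed techniques.** Matching candidate directions to fourth cumulants goes back to Porat and Friedlander (1991). The cubic step adapts Hyvärinen and Oja (1997). The sine statistic is a form of nonlinear decorrelation (Jutten and Hérault, 1991). Our pairwise comparison of candidates follows minimum distance selection (Devroye and Lugosi, 2001). Han and Zhang (2026) also use the inequality of Chen et al. (2015) to obtain an effective sample size.

## 5. Discussion

Heterogeneity across traits is usually treated as a complication. In model (3.1), with a well-conditioned causal set, it is what removes the ambiguity caused by joint tagging.

The results have several limits. The constants depend on $\kappa$ and the inclusion probabilities, and we make no claim about performance with a handful of traits. Effects are independent across variants, and Theorem 3.3(a) relies on the Gaussian slab. Theorem 3.1 does not cover the unrestricted hierarchy with estimated hyperparameters. Its effective number of traits stays bounded under a fixed positive equicorrelation, where a better analysis may be possible. The remaining logarithmic gaps are open.

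---

# Supplementary Material

## 1. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Sine and cosine act coordinatewise. Constants $c,C>0$ depend only on $\kappa$ and on $\pi$ or $\pi_0$.

After division by $A$, one trait has the law of $U_S\theta+e/A$, where $e\sim N(0,I_n)$ and the $\theta_j\sim(1-\pi_j)\delta_0+\pi_jN(0,1)$ are independent. This law is unchanged if a column of $U_S$ changes sign.

The Cauchy–Schwarz inequality gives
$$1-\rho(P,Q)\ge\frac{(E_Pf-E_Qf)^2}{4(E_Pf^2+E_Qf^2)},\tag{S1}$$
$$\|E\,ab^T\|_F^2\le E|a|^2\,\|E\,bb^T\|.\tag{S2}$$
If $\zeta$ has independent symmetric coordinates with bounded fourth moments, expanding the square gives
$$E|M\zeta|^4\le C\|M\|_F^4.\tag{S3}$$

**Standard coordinates.** Let $V$ be $n\times s$ with squared singular values in $[1/K,K]$. Let $L_V$ be the $n\times n$ matrix whose first $s$ rows are $(V^TV)^{-1}V^T$ and whose other rows form an orthonormal basis of the orthogonal complement of the columns of $V$. Then
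$$L_VV=J:=\begin{pmatrix}I_s\\0\end{pmatrix},\qquad\|L_V\|,\ \|L_V^{-1}\|\le\sqrt K.$$
For $\tau\ge\sqrt K/A$, apply $L_V$ to a rescaled trait and add independent $N(0,\tau^2I-L_VL_V^T/A^2)$ noise. If the causal set is $T$, the result has the law
$$Q_W=\text{law of }W\theta+\tau e,\qquad W=L_VU_T.$$

For an $n\times s$ matrix $\Delta$, let $\Delta^\circ$ be $\Delta$ with the entries $\Delta_{jj}$ set to zero.

**Lemma S1.** *Let $z\sim Q_{J+\Delta}$ with $\varepsilon=\|\Delta\|_F\le\tau\le1$. Put $\pi_l=0$ for $l>s$, and*
$$\chi_l=e^{-1/2}\big(1-\pi_l+\pi_le^{-1/(2\tau^2)}\big).$$
*Then, for $j\le s$ and $l\ne j$,*
$$\tau E[\sin(z_l/\tau)z_j]=\chi_l\pi_j\Delta_{lj}+M_{lj},\qquad\|M\|_F\le2\varepsilon(\tau+\varepsilon/\tau).$$
*Also $E(\alpha^T\sin(z/\tau))^4\le C|\alpha|^4$ for every $\alpha$.*

*Proof.* Write $z=y+\Delta\theta$, where $y=J\theta+\tau e$ has independent symmetric coordinates. We have $|\sin(z/\tau)-\sin(y/\tau)|\le|\Delta\theta|/\tau$. With (S3), this gives the last claim. It also gives $\|E\sin(z/\tau)\sin(z/\tau)^T\|^{1/2}\le1+\varepsilon/\tau\le2$. By (S2),
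$$\|E\sin(z/\tau)(\Delta\theta)^T\|_F\le2\varepsilon.$$

Taylor's formula gives
$$\sin(z_l/\tau)=\sin(y_l/\tau)+\cos(y_l/\tau)(\Delta\theta)_l/\tau+R_l,\qquad|R_l|\le(\Delta\theta)_l^2/(2\tau^2).$$
Multiply by $y_j$ with $j\ne l$ and take expectations. The first term vanishes. The second is $\chi_l\pi_j\Delta_{lj}/\tau$, since $E\cos(y_l/\tau)=\chi_l$. Finally, $E(\Delta\theta)_l^4\le3(\sum_i\Delta_{li}^2)^2$, so $E|R|^2\le\varepsilon^4/\tau^4$. As $\|Eyy^T\|\le2$, (S2) gives $\|ERy^T\|_F\le2\varepsilon^2/\tau^2$. ∎

## 2. Proof of Proposition 3.2

By symmetry assume $s=|S|\ge|T|$. Use the standard coordinates of $U_S$, and pad $W=L_{U_S}U_T$ with zero columns to size $n\times s$. Then $\|W\|\le\kappa$. Processing the data cannot decrease $\rho$, so
$$\rho(P_S,P_T)\le\rho(Q_J,Q_W)\qquad\text{for every }\tau\ge\sqrt\kappa/A.$$
The law of $\theta$ is invariant under signed permutations. We may therefore arrange that
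$$\varepsilon:=\|W-J\|_F=\min_G\|W-JG\|_F\in[d/\sqrt\kappa,\ d\sqrt\kappa].$$
In Steps 1–3 we take $\tau=\sqrt\kappa$. Define
$$F(y)=\big(yy^T,\ \sin(y)y^T,\ \cos y\big),\qquad m(W)=E_{Q_W}F,\qquad D=|m(W)-m(J)|,$$
where the norm is Euclidean over all entries.

**Step 1: $-\log\rho(Q_J,Q_W)\ge cD^2$.** Put $\tau'=\tau/\kappa$. Since $\tau'^2WW^T\preceq\tau^2I$, a vector $y\sim Q_W$ can be written as $W\theta'$ plus independent Gaussian noise of bounded covariance. Here $\theta'$ has independent coordinates with law
$$(1-\pi)N(0,\tau'^2)+\pi N(0,1+\tau'^2).$$
The density of this mixture relative to $N(0,1+\tau'^2)$ lies between $\pi$ and $\sqrt{1+\tau'^2}/\tau'$. The logarithmic Sobolev inequality is preserved under bounded perturbations, products and Lipschitz maps, and it implies Gaussian concentration (Bakry et al., 2014, Chapter 5). Hence every 1-Lipschitz function of $y$ deviates from its mean by $t$ with probability at most $2e^{-ct^2}$.

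The vector $Z=(y,\sin y)$ has the same property and has mean zero. In particular, $\|EZZ^T\|\le C$. For such vectors, Adamczak (2015) proves
$$P\big(|Z^T\Gamma Z-EZ^T\Gamma Z|>t\big)\le2\exp\{-c\min(t^2/\|\Gamma\|_F^2,\ t/\|\Gamma\|)\}.$$
All of this also holds under $Q_J$.

Let $f=\langle m(W)-m(J),F\rangle$. Its means under the two laws differ by $D^2$. It has the form $Z^T\Gamma Z+\alpha^T\cos y$, with $\|\Gamma\|_F\le D$, $|\alpha|\le D$ and $\|\Gamma\|\le\min(C,D)$. Under both laws, therefore, $\operatorname{Var}f\le CD^2$ and
$$P(|f-Ef|\ge D^2/2)\le4e^{-cD^2}.$$
Splitting the integral that defines $\rho$ according to whether $f$ exceeds the midpoint of its two means gives $\rho\le4e^{-cD^2/2}$. Applying (S1) to $f-E_{Q_J}f$ gives $1-\rho\ge c\min(1,D^2)$. Use the first bound for large $D$ and the second otherwise.

**Step 2: rotations.** We claim that every orthogonal $s\times s$ matrix $O$ satisfies
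$$|m(JO)-m(J)|^2\ge c\min_G\|O-G\|_F^2.\tag{S4}$$
Let $\phi(x)=1-\pi+\pi e^{-x/2}$ and $w(x)=\pi e^{-x/2}/\phi(x)$. On $[0,1]$,
$$w'=-w(1-w)/2\le-c,\qquad(\log\phi)''=-w'/2\ge c.$$
Fix a row $l\le s$. Put $x_i=O_{li}^2$ and $\gamma_l=1-\max_ix_i$. Under $Q_{JO}$, independence and symmetry give
$$a_l:=E\cos y_l=e^{-\tau^2/2}\prod_i\phi(x_i)\ge c,\qquad E[\sin(y_l)\theta_i]=a_lO_{li}w(x_i).$$

Suppose $\gamma_l\ge1/4$. Strong convexity and $\phi(0)=1$ imply
$$\sum_i\log\phi(x_i)\le\log\phi(1)-c\sum_ix_i(1-x_i)\le\log\phi(1)-c\gamma_l.$$
So $a_l$ differs from its value under $Q_J$ by at least a constant.

Suppose $\gamma_l<1/4$. By orthogonality of $O$,
$$\sum_{j\le s,\ j\ne l}\big(E[\sin(y_l)y_j]\big)^2=a_l^2\sum_{i<i'}x_ix_{i'}\{w(x_i)-w(x_{i'})\}^2\ge c\gamma_l.$$
The inequality holds because one $x_i$ exceeds $3/4$ and the others sum to $\gamma_l$. Under $Q_J$ these expectations vanish.

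In either case row $l$ contributes at least $c\gamma_l$ to the left side of (S4). Rows with $\gamma_l<1/4$ have their largest entries in distinct columns. Extend these positions and signs to a signed permutation $G$. Such a row contributes at most $2\gamma_l$ to $\|O-G\|_F^2$, and any other row at most $4\le16\gamma_l$. This proves (S4).

**Step 3: $D\ge c\varepsilon$.** Let $W_1$ be the first $s$ rows of $W$, and $W_2$ the rest. The first component of $m$ shows that $\|W_1W_1^T-I\|_F$ and $\|W_2W_1^T\|_F$ are at most $D/\pi$.

Let $O$ be an orthogonal polar factor of $W_1$. Since $|x-1|\le|x^2-1|$ for $x\ge0$, we have $\|W_1-O\|_F\le D/\pi$. Also,
$$\|W_2\|_F=\|W_2O^T\|_F\le\|W_2W_1^T\|_F+\kappa\|W_1-O\|_F.$$
Hence $\|W-JO\|_F\le CD$.

Couple $Q_W$ and $Q_{JO}$ through the same $\theta$ and $e$. Then (S2) and the covariance bound of Step 1 give $|m(W)-m(JO)|\le C\|W-JO\|_F\le CD$. By (S4),
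$$\varepsilon\le\|W-JO\|_F+C|m(JO)-m(J)|\le CD.$$
With Step 1, this proves $-\log\rho(P_S,P_T)\ge cd^2$.

**Step 4: the term $\min(1,A^2d^2)$.** Let $\tau_0<1$ be a small constant, and now take $\tau=\max(\sqrt\kappa/A,\ \varepsilon/\tau_0)$. If $\tau>\tau_0$, then $A\le C$ or $d\ge c$. In that case $\min(1,A^2d^2)\le Cd^2$ and we are done.

Suppose $\tau\le\tau_0$ and write $W=J+\Delta$. As $\varepsilon<1$, no column of $W$ is zero. Thus
$$(1+\Delta_{jj})u_j+L_{U_S}^{-1}\Delta_j^\circ$$
is a unit vector, where $\Delta_j^\circ$ is column $j$ of $\Delta^\circ$. It follows that $|\Delta_{jj}|\le\sqrt\kappa|\Delta_j^\circ|$, so $\|\Delta^\circ\|_F^2\ge\varepsilon^2/(1+\kappa)$.

Let $f(z)=\sin(z/\tau)^T\Delta^\circ J^Tz$. Independence and symmetry give $E_{Q_J}f=0$ and $E_{Q_J}f^2\le4\varepsilon^2$. For small $\tau_0$, Lemma S1 gives
$$\tau E_{Q_W}f\ge e^{-1/2}\pi(1-\pi)\|\Delta^\circ\|_F^2-4\tau_0\varepsilon^2\ge c\varepsilon^2.$$
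With $z=y+\Delta\theta$ as in that lemma,
$$|f(z)-f(y)|\le|(\Delta^\circ)^T\sin(y/\tau)|\,|\Delta\theta|+\tau^{-1}|\Delta\theta|\,|\Delta^\circ J^Tz|.$$
By (S3), the right side has $L^2$ norm at most $C\varepsilon^2/\tau\le C\varepsilon$. So $E_{Q_W}f^2\le C\varepsilon^2$, and (S1) yields
$$1-\rho\ge c\varepsilon^2/\tau^2\ge c\min(1,A^2d^2).$$
Averaging this with the bound from Step 3 completes the proof. ∎

## 3. Proof of Theorem 3.1

We use the following inequality of Chen et al. (2015). Let $V_1,\dots,V_q$ be jointly Gaussian, each standard normal, with joint covariance at most $\lambda I$. Then for nonnegative $f_k$,
$$E\prod_kf_k(V_k)\le\prod_k\{Ef_k(V_k)^\lambda\}^{1/\lambda}.$$

Fix $T\ne S$ in $\mathcal S_\kappa$. Put $\ell=dP_T/dP_S$, $\rho=\rho(P_S,P_T)$ and $\Lambda=\prod_k\ell(Y_k)$, where $Y_k$ is trait $k$. Take $\lambda=\lambda_{\max}(\Sigma)\ge1$. Let $V_k$ collect the standardized slab variables and the errors of trait $k$. Let $f_k$ be the average of $\ell(Y_k)^{1/(2\lambda)}$ over the indicators of that trait.

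The indicators are independent across traits, and Jensen's inequality gives $Ef_k^\lambda\le\rho$. Therefore
$$\Pr\nolimits_S(\Lambda\ge1)\le E_S\Lambda^{1/(2\lambda)}\le\rho^{q_e}.$$
Symmetrically, $\Pr_T(\Lambda<1)\le\rho^{q_e}$. With $m=|S\triangle T|$, Bayes' formula and (3.3) give
$$E_S\Pi(T\mid\mathbf Y)\le\Pr\nolimits_S(\Lambda\ge1)+\frac{\Pi(T)}{\Pi(S)}\Pr\nolimits_T(\Lambda<1)\le2p^{5m}\rho^{q_e}.$$

We claim that $d^2>\delta^*m$ implies $\rho^{q_e}\le p^{-9m}$, if the constant in the theorem is large enough. If $q_e<Cs\log p$, use the first term of Proposition 3.2. If $q_e\ge Cs\log p$ and $Ad\le1$, use the second. In the remaining case, $-\log\rho\ge c(1+d^2)$, while
$$m\le2s+(|T|-s)_+\le2s(1+d^2).$$
So the claim holds there too.

At most $p^m$ sets have $|S\triangle T|=m$, and $\sum_{m\ge1}2p^{-3m}\le1/p$. This proves the first conclusion.

Under (C2), every member of $S\triangle T$ belongs to a matched pair costing at least $\delta$. Hence $d^2\ge\delta m/2$. The condition $q_e\ge3Cq^*\log p$ gives $\delta^*\le\delta/3$ in both cases of its definition. Indeed, in the second case it forces $q^*<s$, so that $q^*\ge1/\delta$. This proves the second conclusion. ∎

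**Verification of (3.3).** Suppose there are $N$ groups, each active with probability $a\sim\mathrm{Beta}(1,1)$. Given $a$, a group of size $h$ selects a specified subset of size $t\ge1$ with probability $a/\{(h+1)\binom ht\}$. It selects nothing with probability $1-a+a/(h+1)$.

Changing one variant while keeping its group nonempty changes the prior by a factor of at most $h$. The probability of the other groups is a nonnegative combination of the functions $a^i(1-a)^{N-1-i}$, so the conditional mean of $a$ given those groups is at least $1/(N+1)$. Moving between an empty group and a singleton therefore changes the prior by a factor of at most $h(h+1)(N+1)\le p^5$. Iterating gives (3.3), and restriction to $\mathcal S_\kappa$ preserves ratios.

## 4. Proof of Theorem 3.3

**(a)** Consider the eight vectors in $\{\pm1\}^4$ with first coordinate 1. Those with an even number of minus signs form an orthogonal basis, and so do the others. Inner products between the two bases are $\pm2$.

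Use these vectors as columns, stack the matrix on its negative, and repeat the rows $n/8$ times. The two index sets $S$ and $T$ satisfy $U_SU_S^T=U_TU_T^T$. When all $\pi_j=1$, $\mathbf Y$ is centered Gaussian with covariance $\Sigma\otimes(I+A^2U_SU_S^T)$, so the two laws agree.

**(b)** Let $S$ be uniform on $N\ge2$ possibilities. By Fano's inequality, an error probability of at most $1/4$ requires
$$I(S;\mathbf Y)\ge\log N-0.563-\tfrac14\log(N-1)\ge\tfrac16\log N.$$
Index the effects $\theta=(\theta_{jk})$ by position within $S$. They are then independent of $S$, so $I(S;\mathbf Y)\le I(S;\mathbf Y\mid\theta)$. Below, $f_0,f_1,\dots$ are orthonormal vectors.

*First construction.* Let $m=\min(s,\lfloor1/\delta\rfloor)$. For each $j\le m$, include the two columns
$$\sqrt{1-\delta}\,f_j\pm\sqrt\delta\,f_0,$$
exactly one of which is causal. The other causal columns are $f_{m+1},\dots,f_s$, and all remaining columns equal $f_{s+1}$. Each of the $2^m$ choices satisfies (C2), and its eigenvalues lie in $[1-\delta,1+m\delta]\subset[1/2,2]$.

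Given $\theta$, only the $f_0$ coordinate of a trait depends on the signs. Its signal has variance at most $A^2m\delta\le A^2$. Hence $I(S;\mathbf Y\mid\theta)\le\frac q2\log(1+A^2)$. Since $m\ge\frac12\min(s,1/\delta)$, the first bound follows.

*Second construction.* Let $N=p-s+1\ge\sqrt p$. In dimension $\lceil16\log p\rceil$ there are $N$ unit vectors $w_i$ with pairwise inner products at most $1/2$. This follows from Hoeffding's inequality and a union bound for random sign vectors. Place them orthogonally to $f_0,\dots,f_{s-1}$.

The causal columns are $f_1,\dots,f_{s-1}$ and one of the $N$ columns $\sqrt{1-2\delta}\,f_0+\sqrt{2\delta}\,w_i$. Correlations among the latter lie in $[0,1-\delta]$, so (C1) and (C2) hold. Comparing each conditional law with the one in which $w_i$ is replaced by zero gives $I(S;\mathbf Y\mid\theta)\le qA^2\delta$. The second bound follows. ∎

## 5. Details of Algorithm 1 and proof of Theorem 3.4

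All traits are divided by $A$. Means are estimated by medians of means, from functions of one trait or of disjoint pairs of traits. With $N$ observations of variance $\sigma^2$ and $N\ge C\log(1/\alpha)$, the error is at most $C\sigma\sqrt{\log(1/\alpha)/N}$ with probability at least $1-\alpha$ (Lugosi and Mendelson, 2019).

We use $O(\log(2/\delta))$ disjoint batches and estimate at most $p^3$ means from each. Stage 1 uses $C\log p$ traits and determines $s$. Each later batch has $Cq^*\log(p/\delta)$ traits and gives errors of at most $\sigma\xi$, where
$$\xi=c_2/\sqrt{q^*}.$$
Conditioning on earlier batches and taking a union bound, all estimates meet their tolerances with probability at least $1-1/p$. We work on this event.

The small constants are chosen in the order $\eta_0,\varepsilon_0,\tau_0,c_1,c_2$. The convex programs below have bounded feasible sets, and constant-factor slack in their tolerances changes only constants. They can therefore be solved in polynomial time.

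Put $\operatorname{dist}(u,v)=\min_\pm|u\pm v|$. By (C2), a variant at distance less than $\sqrt\delta$ from a causal variant is that variant. Let $v_j^*$ be the dual vectors of $U_S$, so that $u_l^Tv_j^*=1\{l=j\}$ for $l\in S$ and $|v_j^*|^2\le\kappa$.

### Stage 1: screening

The fourth cumulant of $\theta_j$ is $g_j=3\pi_j(1-\pi_j)\in[\pi_0,1]$. Set $g_i=0$ for $i\notin S$. Define the self-adjoint map on symmetric matrices
$$K_g[Q]=\sum_ig_i\,(u_i^TQu_i)\,u_iu_i^T.$$
Cumulants add over independent summands, and fourth cumulants of Gaussian noise vanish. So $\langle K_g[u_au_a^T],u_bu_b^T\rangle$ is the mean of
$$t_a^2t_b^2-t_a^2\tilde t_b^2-2t_at_b\tilde t_a\tilde t_b,$$
where $t_a=u_a^Ty$ and $\tilde t_a=u_a^T\tilde y$ for two independent traits. This statistic has bounded variance. Estimate its mean within $\varepsilon_0$ for all $a,b$.

Find $\hat g\ge0$ with $\sum_i\hat g_iu_iu_i^T\preceq\kappa I$ that reproduces all these estimates within $\varepsilon_0$. The true $g$ is feasible. Let $\mathcal D=K_{\hat g-g}$. For any unit vector $v$,
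$$\|\mathcal D[vv^T]\|_F^2=\sum_i(\hat g_i-g_i)(u_i^Tv)^2\langle\mathcal D[vv^T],u_iu_i^T\rangle\le2\kappa\max_i|\langle\mathcal D[vv^T],u_iu_i^T\rangle|.$$
For $v=u_a$, the right side is at most $4\kappa\varepsilon_0$. By self-adjointness, the maximum is then at most $\sqrt{4\kappa\varepsilon_0}$ for every unit $v$. A second use of the display gives
$$\|\mathcal D[Q]\|_F\le2\kappa^{3/4}\varepsilon_0^{1/4}\operatorname{tr}Q\qquad(Q\succeq0).\tag{S5}$$

Let $\vartheta=2\kappa^{7/4}\varepsilon_0^{1/4}/\pi_0$. Keep variant $a$ if some $Q\succeq0$ satisfies
$$\operatorname{tr}Q\le\kappa/\pi_0,\qquad\|K_{\hat g}[Q]-u_au_a^T\|_F\le\vartheta.$$
By (S5), every causal $j$ is kept, using $Q=v_j^*v_j^{*T}/g_j$.

Conversely, if $a$ is kept, (S5) gives weights $\alpha_j\ge0$ with
$$\Big\|\sum_{j\in S}\alpha_ju_ju_j^T-u_au_a^T\Big\|\le2\vartheta.$$
The second eigenvalue of the sum is at most $2\vartheta$. By (C1), the second largest weight is at most $2\kappa\vartheta$. If $\alpha_j$ is the largest weight, then $\|\alpha_ju_ju_j^T-u_au_a^T\|\le4\kappa^2\vartheta$. Applying this matrix to unit vectors orthogonal to $u_j$ gives $(1-r_{aj}^2)^{1/2}\le4\kappa^2\vartheta$.

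For small $\varepsilon_0$, every kept variant is therefore within distance $\eta_0$ of a causal variant. Distinct causal variants are at least $\sqrt{2/\kappa}>4\eta_0$ apart. Choose a maximal set of kept variants with pairwise distances above $2\eta_0$. It contains exactly one proxy $\hat u_j$ for each $j\in S$. In the analysis of each later round, we choose the signs of the $u_j$ to match the current proxies.

### A selection rule

Suppose an observable random vector $H$ has mean $tu_j+h$ with $t>0$, and variance at most $\sigma^2$ in every direction. For non-collinear $u_i,u_{i'}$, let $w_{ii'}$ be the unit vector along $u_{i'}-r_{ii'}u_i$. Estimate every $w_{ii'}^TEH$, and select the $i$ whose largest absolute estimate over $i'$ is smallest.

The score of $j$ is at most $|h|+\sigma\xi$. Taking $i'=j$, the score of $i\ne j$ is at least $t(1-r_{ij}^2)^{1/2}-|h|-\sigma\xi$. So the selected variant satisfies
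$$\operatorname{dist}(u_i,u_j)\le3(|h|+\sigma\xi)/t.\tag{S6}$$

### Stage 2: cubic refinement

Suppose all proxies have error at most $\eta\le\eta_0$. For each $j$, find $v$ with
$$|v|\le\sqrt\kappa,\qquad|v^T\hat u_l-1\{l=j\}|\le\sqrt\kappa\,\eta\quad(l\in S).$$
The vector $v_j^*$ is feasible, and any solution has $|v^Tu_l-1\{l=j\}|\le2\sqrt\kappa\,\eta$. For two independent traits put
$$H=\{(v^Ty)^3-3(v^Ty)(v^T\tilde y)^2\}\,y.$$
Its directional variances are bounded, and
$$EH=\sum_{l\in S}g_l(v^Tu_l)^3u_l=tu_j+h,$$
where $t\ge\pi_0/8$ and
$$|h|^2\le\kappa\sum_{l\ne j}(v^Tu_l)^6\le\kappa(2\sqrt\kappa\,\eta)^4\kappa^2.$$
By (S6), the new error is at most $C(\eta^2+\xi)$. For small $\eta_0$ and $c_2$, this is at most $\eta/2$ whenever $\eta>c_1/\sqrt{q^*}$.

Since $q^*\le2/\delta$, after $O(\log(2/\delta))$ rounds all errors are at most $c_1/\sqrt{q^*}$. If this is less than $\sqrt\delta$, the proxies are exact and we stop.

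Otherwise $q^*\delta\le c_1^2<1$. By (3.2), this implies $q^*\ge s$ and $1/A\le c_1$. In particular, the matrix $\hat U$ of proxies satisfies $\|\hat U-U_S\|_F\le c_1$.

### Stage 3: refinement from the zeros

Suppose $\|\hat U-U_S\|_F\le\varepsilon$ for a known $\varepsilon\le c_1$. For small $c_1$, the squared singular values of $\hat U$ lie in $[1/(2\kappa),2\kappa]$. Transform new traits to standard coordinates with
$$L=L_{\hat U},\qquad\tau=\sqrt{2\kappa}\max(1/A,\ \varepsilon/\tau_0).$$
The transformed traits $z$ have law $Q_{J+\Delta}$, with $\|\Delta\|_F\le\sqrt{2\kappa}\,\varepsilon\le\tau_0\tau$. Taking $\sqrt{2\kappa}\,c_1\le\tau_0^2$ ensures $\tau\le\tau_0$.

We have $Ez_j^2-\tau^2=\pi_j+O(\|\Delta\|_F)$. One batch therefore gives estimates $\hat\pi_j\in[\pi_0,1-\pi_0]$ with errors at most $Cc_1$. Compute $\hat\chi_l$ from them as in Lemma S1. On another batch, define the vector $H_j$ by
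$$(H_j)_j=1,\qquad(H_j)_l=\frac{\tau\sin(z_l/\tau)\,z_j}{\hat\chi_l\hat\pi_j}\quad(l\ne j).$$
By Lemma S1, its directional variances are at most $C\tau^2$, and
$$\sum_j|EH_j-J_j-\Delta_j^\circ|^2\le C\tau_0^2\varepsilon^2,$$
where $J_j$ is column $j$ of $J$.

Now $Lu_j/(1+\Delta_{jj})$ differs from $J_j+\Delta_j^\circ$ by at most $2|\Delta_{jj}||\Delta_j^\circ|$. Hence
$$E\,L^{-1}H_j=t_ju_j+h_j,\qquad t_j\ge\tfrac12,\qquad\sum_j|h_j|^2\le C\tau_0^2\varepsilon^2.$$
Apply the selection rule to $L^{-1}H_j$, and let $\eta_j$ be the error of the new proxy. We have $q^*\ge\max\{s,1/(A^2\delta)\}$. For small $c_2$, (S6) therefore gives
$$\eta_j\le6|h_j|+C\tau\xi\le6|h_j|+\frac{\sqrt\delta}2+\frac{\varepsilon}{8\sqrt s}.$$
Each $\eta_j$ is either zero or at least $\sqrt\delta$. In both cases $\eta_j\le12|h_j|+\varepsilon/(4\sqrt s)$. For small $\tau_0$,
$$\Big(\sum_j\eta_j^2\Big)^{1/2}\le C\tau_0\varepsilon+\varepsilon/4\le\varepsilon/2.$$
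Each round thus halves the error bound. After $O(\log(2/\delta))$ rounds it is below $\sqrt\delta$, and every proxy is the causal variant itself. The total number of traits used is at most $Cq^*\log(p/\delta)\log(2/\delta)$. ∎
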